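# A Short Orthogonality Proof of Exactly Decoupled Kalman Filtering with Constant Sensor Bias

Claude

*Autonomous unpublished manuscript*

*Abstract*—Linear multitarget state estimation with constant sensor biases and noises that are uncorrelated across targets is considered. Yi, Wan, and Li showed that one Kalman filter per target, followed by fusion and feedback of the bias estimates, reproduces the augmented state Kalman filter (ASKF). This holds when the two filters start from the same prior, in which the targets are correlated only through the biases. We give a short, self-contained proof of their theorem. Each branch supplies two error vectors that are uncorrelated with the biases, and hence with the measurements of the other targets. The errors of the decoupled filter are then seen to satisfy the orthogonality condition that determines the Kalman gain. The proof treats any number of targets at once and uses no block matrix inversion, matrix inversion lemma, or probability density. The only matrices assumed invertible are those inverted by the two algorithms themselves.

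## I. INTRODUCTION

Sensor biases couple the targets in a tracking system, since every target carries information about the same biases. The augmented state Kalman filter (ASKF) accounts for this coupling by estimating all targets and biases together. The cost of its direct implementation is cubic in the number of targets.

Several exact reorganizations are known. Friedland [2] split a filter with constant biases into a bias-free filter and a bias correction. Zeng [3] obtained a joint tracking and registration algorithm of linear cost by orthogonal factorization. The subject of this paper is the decoupled Kalman filter (KF) of Yi, Wan, and Li [1], whose cost is also linear. It runs an ordinary KF for each target, fuses the bias estimates, and returns the result to every branch.

The main theorem of [1] states that, for a linear model with constant biases and a suitable initial cross-covariance, the decoupled KF and the ASKF give identical results. Its proof first establishes a sparsity property of the ASKF information matrix. It then compares the filters for two targets by repeated block inversion, and reaches more targets by grouping them. The calculations occupy about sixty numbered equations.

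The individual modules have a longer history. The fusion rule has the form used in decentralized estimation [4], [5], and the feedback has the form of the back-propagation between conditionally independent maps in [6]. The closest work to the combination is that of Dagan and Ahmed [7, eqs. (6)–(8)], who fuse the marginal densities of a common state and retain the conditional densities of the local states. Their rules suggest a Bayesian proof of the theorem, which needs the calculus of Gaussian densities to arrive at the matrix recursions.

Our objective is a proof that needs neither block inversion nor densities. We write down the errors of the decoupled KF and check that they are uncorrelated with the measurements. The theorem belongs to [1], and the orthogonality principle in filtering goes back to Kalman [8]. Separating a state error into a multiple of the bias error and an uncorrelated remainder is the idea behind [2]. The contribution here is the argument built on (14)–(17), in which one observation justifies both the fusion and the feedback.

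Section II sets up the model and the ASKF, and Section III recalls the decoupled KF. Section IV contains the proof and compares it with the other routes. Section V gives a small example, and Section VI concludes.

## II. PROBLEM STATEMENT

### A. Notations

| Symbol | Meaning |
|---|---|
| $x_{t_n}$, $z_n$ | state and measurement of target $n$, $1\le n\le N$ |
| $b$ | sensor bias vector |
| $\hat x^*_{t_n}$, $\hat b^*$ | blocks of the ASKF estimate $\hat x^*$ |
| $P^*_{t_n}$, $P^*_{tb_n}$, $P^*_b$ | target, target–bias, and bias blocks of the ASKF covariance $P^*$ |
| $P^*_{t_{mn}}$ | block of $P^*$ between targets $m\ne n$ |
| $\langle y,y'\rangle$ | cross-covariance $E[(y-Ey)(y'-Ey')^T]$ |
| $y\perp y'$ | $\langle y,y'\rangle=O$ |

A cycle leads from time $k$ to time $k+1$. States, measurements, and filter outputs without a time index refer to time $k+1$. A bar marks a prediction.

### B. System Model

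The bias $b$ is constant, and for each target

$$x_{t_n}(k+1)=F_{t_n}x_{t_n}(k)+v_{t_n}(k),\tag{1}$$

$$z_n(k+1)=H_{t_n}x_{t_n}(k+1)+H_{b_n}b+w_n(k+1).\tag{2}$$

The noises $v_{t_n}(k)$ and $w_n(k+1)$ have zero mean and covariances $Q_{t_n}$ and $R_n$. These $2N$ vectors are uncorrelated with one another, with $b$, and with the target states at time $k$. All matrices may vary with time. The Gaussianity and observability assumed in [1] will not be needed.

### C. Augmented State Kalman Filter

For a model with matrices $(F,Q,H,R)$, one KF cycle maps a pair $(\hat x(k|k),P(k|k))$ and a measurement $z$ to $(\hat x,P)$ by

$$\bar x=F\hat x(k|k),\quad \bar P=FP(k|k)F^T+Q,\quad \nu=z-H\bar x,\quad S=H\bar PH^T+R,\tag{3}$$

$$K=\bar PH^TS^{-1},\qquad \hat x=\bar x+K\nu,\qquad P=(I-KH)\bar P.\tag{4}$$

The ASKF applies this cycle to the stacked form of (1) and (2), with state $x=[x_{t_1}^T,\dots,x_{t_N}^T,b^T]^T$ and measurement $z=[z_1^T,\dots,z_N^T]^T$.

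We use two standard properties of any KF cycle and derive them here. Suppose that the state at time $k$ has mean $\hat x(k|k)$ and covariance $P(k|k)$. Then $\langle x,x\rangle=\bar P$, $\langle x,z\rangle=\bar PH^T$, and $\langle z,z\rangle=S$. Hence, for every matrix $L$,

$$\langle x-\bar x-L\nu,\;z\rangle=(K-L)S.\tag{5}$$

Thus *an estimate $\bar x+L\nu$ has an error uncorrelated with $z$ if and only if $L=K$.* Since $\hat x$ is affine in $z$, the Kalman error $\tilde x=x-\hat x$ also satisfies

$$\langle\tilde x,\tilde x\rangle=\langle\tilde x,x\rangle=\bar P-KH\bar P=P.\tag{6}$$

## III. DECOUPLED KALMAN FILTERING

At the end of a cycle, branch $n$ of the filter in [1] holds the estimate and covariance

$$\begin{bmatrix}\hat x_{ft_n}\\ \hat b_f\end{bmatrix},\qquad \begin{bmatrix}P_{ft_n}&P_{ftb_n}\\ P_{ftb_n}^T&P_{fb}\end{bmatrix}.$$

The bias blocks are shared and the bias is constant. All branches and the fusion module therefore have the same bias prediction $\bar b=\hat b_f(k|k)$, with covariance $\bar P_b=P_{fb}(k|k)$. In this notation, the algorithm [1, eqs. (16)–(28)] consists of three steps.

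**1) Augmented state estimation.** Starting from the pair it holds at time $k$, branch $n$ performs the cycle (3), (4) for the state $[x_{t_n}^T,b^T]^T$ and the measurement $z_n$ alone. Its output is denoted by

$$\begin{bmatrix}\hat x_{t_n}\\ \hat b_n\end{bmatrix},\qquad \begin{bmatrix}P_{t_n}&P_{tb_n}\\ P_{tb_n}^T&P_{b_n}\end{bmatrix}.$$

**2) Bias information fusion.** The fused quantities are defined by

$$P_{fb}^{-1}=\bar P_b^{-1}+\sum_{n=1}^N\left(P_{b_n}^{-1}-\bar P_b^{-1}\right),\tag{7}$$

$$P_{fb}^{-1}\hat b_f=\bar P_b^{-1}\bar b+\sum_{n=1}^N\left(P_{b_n}^{-1}\hat b_n-\bar P_b^{-1}\bar b\right).\tag{8}$$

**3) Augmented state update.** With $G_n=P_{tb_n}P_{b_n}^{-1}$, branch $n$ sets

$$\hat x_{ft_n}=\hat x_{t_n}+G_n(\hat b_f-\hat b_n),\tag{9}$$

$$P_{ft_n}=P_{t_n}-G_n(P_{b_n}-P_{fb})G_n^T,\qquad P_{ftb_n}=G_nP_{fb}.\tag{10}$$

We call the two filters *well defined* if the inverses appearing in their recursions exist. Section IV-B shows that this is automatic when the initial bias covariance and all $R_n$ are positive definite.

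## IV. PROOF OF EQUIVALENCE BETWEEN DECOUPLED KF AND ASKF

### A. Proof of Equivalence

The ASKF starts from any estimate $\hat x^*(0|0)$ and positive semidefinite covariance $P^*(0|0)$. The branches and the fusion module start from the corresponding blocks. The initial condition of [1] is the case $k=0$ of

$$P^*_{t_{mn}}(k|k)=P^*_{tb_m}(k|k)\,P^*_b(k|k)^{-1}P^*_{tb_n}(k|k)^T\qquad\text{for all }m\ne n.\tag{11}$$

No condition is needed for $m=n$.

For a fixed $k$, let $\xi_n$ stack $x_{t_n}(k)$, $b$, $v_{t_n}(k)$, and $w_n(k+1)$. Call a random vector *$n$-local* if it is an affine function of $\xi_n$. By (1) and (2), $x_{t_n}$ and $z_n$ are $n$-local. The lemma below is a second-moment form of conditional independence given $b$.

***Lemma:*** *Suppose that $x(k)$ has covariance $P^*(k|k)$ and that (11) holds. If $y$ is $n$-local and $y\perp b$, then $y\perp y'$ for every $m$-local $y'$ with $m\ne n$.*

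*Proof:* For $m\ne n$,

$$\langle\xi_n,\xi_m\rangle=\langle\xi_n,b\rangle\langle b,b\rangle^{-1}\langle b,\xi_m\rangle.\tag{12}$$

Indeed, the block between the two target states is (11), the blocks involving $b$ hold identically, and the blocks involving a noise vanish on both sides. By bilinearity, (12) remains true with $y,y'$ in place of $\xi_n,\xi_m$. Its right side is then zero. ∎

***Theorem*** (Yi, Wan, and Li [1])***:*** *Consider the model of Section II-B with any $N\ge1$. Suppose that both filters are well defined and initialized as above, and that (11) holds at $k=0$. Then, for every measurement sequence, at every time and for every $n$,*

$$\hat x_{ft_n}=\hat x^*_{t_n},\quad \hat b_f=\hat b^*,\quad P_{ft_n}=P^*_{t_n},\quad P_{ftb_n}=P^*_{tb_n},\quad P_{fb}=P^*_b.\tag{13}$$

*Moreover, (11) holds at every time, so the decoupled KF determines all of $P^*$.*

*Proof:* Both (11) and (13) hold at time $0$. Assume them at time $k$, and fix the measurements up to that time. The next cycle of each filter is then a fixed function of $z$. To compare the two functions, let $x(k)$ be random with mean $\hat x^*(k|k)$ and covariance $P^*(k|k)$, and generate $x$ and $z$ by (1) and (2). By (13), each branch starts from the true mean and covariance of its own state. Thus (5) and (6) apply to the ASKF and to every branch.

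*1) Two vectors uncorrelated with the bias.* The branch errors $\tilde x_{t_n}=x_{t_n}-\hat x_{t_n}$ and $\tilde b_n=b-\hat b_n$ are $n$-local, and by (5) they are uncorrelated with $z_n$. Define the $n$-local vectors

$$s_n=P_{b_n}^{-1}\tilde b_n-\bar P_b^{-1}(b-\bar b),\qquad u_n=\tilde x_{t_n}-G_n\tilde b_n.\tag{14}$$

By (6), $\langle s_n,b\rangle=I-I=O$ and $\langle u_n,b\rangle=P_{tb_n}-G_nP_{b_n}=O$. The lemma, together with $u_n\perp z_n$, gives

$$s_n\perp z_m\ \text{ and }\ u_n\perp u_m\quad(m\ne n),\qquad u_n\perp z.\tag{15}$$

*2) The estimates.* Put $\tilde b_f=b-\hat b_f$. Multiply (7) on the right by $b$ and subtract (8). For every $m$, we get

$$P_{fb}^{-1}\tilde b_f=\bar P_b^{-1}(b-\bar b)+\sum_{n}s_n=P_{b_m}^{-1}\tilde b_m+\sum_{n\ne m}s_n.\tag{16}$$

Each term of the last expression is uncorrelated with $z_m$. As $m$ is arbitrary, $\tilde b_f\perp z$. Next, (9) reads

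$$x_{t_n}-\hat x_{ft_n}=u_n+G_n\tilde b_f,\tag{17}$$

so this error is also uncorrelated with $z$.

By (13) at time $k$, the predictions and innovations of the branches are blocks of the ASKF vectors $\bar x$ and $\nu$. The stacked decoupled estimate is therefore affine in $\nu$, and by (7)–(9) it equals $\bar x$ at $\nu=0$. So it has the form $\bar x+L\nu$, and (5) forces $L=K$. The two estimates agree for every value of $z$.

*3) The covariances.* The vectors $\tilde b_f$ and (17) are now known to be the ASKF errors. By (6) and (16),

$$P^*_b=\langle\tilde b_f,b\rangle=P_{fb}.$$

Each $u_n$ is uncorrelated with $b$ and $z$, hence with $\tilde b_f$. Thus $u_1,\dots,u_N,\tilde b_f$ are pairwise uncorrelated. Also, $\langle u_n,u_n\rangle=P_{t_n}-G_nP_{b_n}G_n^T$ by (6) and (14). Taking covariances in (17) gives

$$P^*_{t_n}=P_{t_n}-G_nP_{b_n}G_n^T+G_nP_{fb}G_n^T,\qquad P^*_{tb_n}=G_nP_{fb},\qquad P^*_{t_{mn}}=G_mP_{fb}G_n^T.$$

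The first two expressions are those of (10), which completes (13) at time $k+1$. The last two give (11) at time $k+1$. ∎

### B. Discussions

*Comparison with the original proof.* In [1], the persistence of (11) is a separate lemma, proved in eqs. (36)–(50) of that paper. The five equalities (13) are then derived for $N=2$ in its eqs. (56)–(101). Here the identities (16) and (17) yield all five equalities and the persistence of (11), for every $N$. The ASKF gain and information matrix are never evaluated.

*Comparison with a Bayesian proof.* The density factorization of [7] is brief, but several more facts are needed to turn it into the theorem. One must identify KF outputs with Gaussian posteriors and carry conditional independence through the recursion. One must also convert products and quotients of Gaussian densities into (7) and (8), and Gaussian conditioning into (9) and (10). These facts are standard, but their usual derivations contain the matrix algebra that we avoid, and singular covariances need extra care. The proof above, including the KF properties (5) and (6), rests only on the bilinearity of covariance.

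*Existence of the inverses.* The theorem allows $P^*$, its prediction, and $R_n$ to be singular as long as the filters are well defined. The proof in [1] inverts all three. We now check that the filters are well defined whenever $P^*_b(0|0)\succ0$ and all $R_n\succ0$.

Suppose that $\bar P_b\succ0$ at the start of a cycle. All innovation covariances are positive definite by (3). Let $K_{b_n}$ denote the bias rows of the gain of branch $n$. The error $\tilde b_n$ is the sum of $-K_{b_n}w_n$ and a vector uncorrelated with $w_n$. If $c^TP_{b_n}c=0$, it follows that $c^TK_{b_n}=0$. Then $c^T\tilde b_n=c^T(b-\bar b)$ has zero variance, so $c=0$. Hence $P_{b_n}\succ0$. Since (4) gives $P=\bar P-KSK^T$, we also have $P_{b_n}\preceq\bar P_b$. Every summand in (7) is thus positive semidefinite, so $P_{fb}\succ0$ and the argument repeats.

*Nonlinear models.* It is remarked in [1] that the equivalence extends to the extended KF. Replace the noise-free parts of (1) and (2) by differentiable functions $f_n(x_{t_n})$ and $h_n(x_{t_n},b)$, and keep the other hypotheses. Let both filters linearize $f_n$ at the final estimate of the previous cycle and $h_n$ at the prediction. By (13) at time $k$, they use the same linearization points, so they perform a cycle for the same affine model. Known offsets change only the definitions of $\bar x$ and $\nu$, and the induction step applies as written.

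## V. NUMERICAL EXAMPLE

The following case has a singular covariance and can be checked by hand. Take two stationary scalar targets without process noise, and let $z_n=x_{t_n}+b+w_n$ with $R_1=R_2=1$. The initial estimate is zero and $P^*(0|0)=\operatorname{diag}(0,1,1)$, so the first target is a beacon at a known position.

The branches return

$$\hat x_{t_1}=0,\quad \hat b_1=\tfrac12z_1,\quad P_{t_1}=0,\quad P_{b_1}=\tfrac12,\quad G_1=0,$$

$$\hat x_{t_2}=\hat b_2=\tfrac13z_2,\quad P_{t_2}=P_{b_2}=\tfrac23,\quad G_2=-\tfrac12.$$

Fusion and feedback leave the beacon unchanged and give

$$\hat b_f=\frac{2z_1+z_2}{5},\quad \hat x_{ft_2}=\frac{2z_2-z_1}{5},\quad P_{fb}=\tfrac25,\quad P_{ft_2}=\tfrac35,\quad P_{ftb_2}=-\tfrac15.$$

For the ASKF,

$$S=\begin{bmatrix}2&1\\1&3\end{bmatrix},\qquad K=\frac15\begin{bmatrix}0&0\\-1&2\\2&1\end{bmatrix},\qquad P^*=\frac15\begin{bmatrix}0&0&0\\0&3&-1\\0&-1&2\end{bmatrix}.$$

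The results coincide, although the ASKF has no information matrix in this case.

## VI. CONCLUSIONS

We have given a short proof of the equivalence theorem of Yi, Wan, and Li for linear models with constant biases, noises uncorrelated across targets, and a common initialization satisfying (11). It rests on one observation: a quantity that is local to one target and uncorrelated with the biases is uncorrelated with the other targets. Applying this to two vectors per branch gives the equality of the estimates and of the covariances, for any number of targets and whenever the two recursions are well defined.

## REFERENCES

[1] J. Yi, X. Wan, and D. Li, "Exactly decoupled Kalman filtering for multitarget state estimation with sensor bias," arXiv:1807.04387, 2018.

[2] B. Friedland, "Treatment of bias in recursive filtering," *IEEE Trans. Autom. Control*, vol. 14, no. 4, pp. 359–367, 1969.

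[3] S. Zeng, "Fast optimal joint tracking-registration for multi-sensor systems," arXiv:1205.1988, 2012.

[4] A. S. Willsky, M. G. Bello, D. A. Castañon, B. C. Levy, and G. C. Verghese, "Combining and updating of local estimates and regional maps along sets of one-dimensional tracks," *IEEE Trans. Autom. Control*, vol. 27, no. 4, pp. 799–813, 1982.

[5] H. R. Hashemipour, S. Roy, and A. J. Laub, "Decentralized structures for parallel Kalman filtering," *IEEE Trans. Autom. Control*, vol. 33, no. 1, pp. 88–94, 1988.

[6] P. Piniés and J. D. Tardós, "Large-scale SLAM building conditionally independent local maps: Application to monocular vision," *IEEE Trans. Robot.*, vol. 24, no. 5, pp. 1094–1106, 2008.

[7] O. Dagan and N. R. Ahmed, "Exact and approximate heterogeneous Bayesian decentralized data fusion," arXiv:2101.11116, 2021.

[8] R. E. Kalman, "A new approach to linear filtering and prediction problems," *Trans. ASME, J. Basic Eng.*, vol. 82, no. 1, pp. 35–45, 1960.
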